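# SHORT RECURSIONS WITH A BOUNDED VARIABLE METRIC FOR NORMAL OPERATORS WITH SPECTRUM ON AN ANALYTIC ARC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a normal operator have its spectrum on an analytic arc, and let $\rho$ be the largest ratio between the densities of harmonic measure on the two sides of the arc. For initial residuals of Szegő class, an equivalent inner product giving an $(s+2)$-term conjugate gradient recursion exists if $s>\rho$ and does not exist if $s<\rho$. For a class of arcs that includes all circular arcs and all gently curved analytic arcs, one recursion length and one bound on the condition number of the inner product serve every normal matrix, of every order, and every initial guess. These are existence results, not fast algorithms.

## 1. Introduction.

**1.1. Motivation.** We ask how short the recursion of a conjugate gradient (CG) method for

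$$A\underline x=\underline b$$

can be, if its inner product matrix $B$ may depend on the initial guess but must remain well conditioned.

For a fixed $B$, the Faber–Manteuffel theorem [FaMa84] essentially confines short recursions to matrices with collinear eigenvalues. Barth and Manteuffel [BaMa94] showed that BCG and QMR escape this theorem because they are CG methods in a variable metric $B(\underline x_0)$. The error of such a method is within a factor $\mathcal C(B)^{1/2}$ of the smallest possible one. They posed the problem of finding classes of matrices, and methods, for which $\mathcal C(B(\underline x_0))$ has a bound valid for all $\underline x_0$.

We study this problem for normal $A$, and we require in addition that the bound be independent of the order of $A$. When the spectrum lies on an analytic arc $\Gamma$, the answer is governed by two geometric constants, $\rho(\Gamma)$ and $\beta(\Gamma)$. The first is the largest ratio between the densities of harmonic measure on the two sides of $\Gamma$. We prove the following.

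* For a normal operator and an initial residual whose spectral measure is in the Szegő class of $\Gamma$, an $(s+2)$-term recursion with a bounded metric exists if $s>\rho(\Gamma)$. It does not exist if $s<\rho(\Gamma)$ (Theorems 3.10 and 4.1).
* If $\beta(\Gamma)<1-1/s$, then $s+2$ terms and a single bound on $\mathcal C(B(\underline x_0))$ serve all normal matrices with spectrum in $\Gamma$ and all $\underline x_0$. This is impossible if $s<\rho(\Gamma)$ (Theorem 3.9 and Corollary 4.2).
* In this uniform sense, three terms suffice for an analytic arc only if it is straight. Four suffice whenever its largest curvature times its length is at most $1/3$. For circular arcs the two thresholds coincide, and a semicircle needs exactly eight terms. No length suffices for a set that separates the plane (Theorem 4.3 and Section 5).

The results concern exact arithmetic and the existence of the metric. We do not give an inexpensive way to compute the recursion coefficients, and our bounds on $\mathcal C(B)$ are not explicit.

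Section 2 reviews earlier work and sets up the problem. In Section 3 we construct the metric from a projection method whose left subspaces are rational Krylov subspaces. Section 4 contains the lower bounds and Section 5 the examples. A short summary ends the paper.

**1.2. Notation.** The following symbols are used below.

| Symbol | Meaning |
|---|---|
| $\mathcal P_n$ | Polynomials of degree at most $n$. |
| $\mathcal K_n$ | $\mathrm{sp}\{\underline r_0,A\underline r_0,\dots,A^{n-1}\underline r_0\}$, where $\underline r_0=\underline b-A\underline x_0$. |
| $\mathcal C(B)$ | Spectral condition number of $B$. |
| HPD | Hermitian positive definite. |
| $\mathrm{Lip}(f)$ | Lipschitz constant of $f$ on $\Gamma$, for the Euclidean distance. |
| $\Vert f\Vert_\Gamma$ | Maximum modulus of $f$ on $\Gamma$. |
| $\mathrm{cap}\,\Gamma$ | Logarithmic capacity of $\Gamma$. |
| $s$ | A positive integer. |
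| $C,\ c$ | Positive constants, which may change from line to line. |

## 2. A framework for bounded variable metrics.

**2.1. Fixed metrics and earlier work.** Fix an HPD matrix $B$, and suppose that the minimal polynomial of $A$ has degree greater than $s+2$. By [FaMa84] (see also [LiSt08]), the $B$-orthogonal direction vectors obey an $(s+2)$-term recursion for every $\underline r_0$ exactly when the $B$-adjoint of $A$ is a polynomial in $A$ of degree at most $s$. Such a matrix has collinear eigenvalues or at most $3s-2$ distinct ones [KhSw03]. With $N$ distinct eigenvalues on a curved arc, a fixed metric therefore needs a number of terms proportional to $N$. Coupled recursions remove this difficulty for unitary and some related matrices [JaRe94, BaMa00]. Here we keep a single recursion.

Greenbaum [Gr98] showed how much freedom the left starting vector gives in the three-term Lanczos process. Corollary 5.1 shows that this freedom cannot give a uniformly bounded metric on a curved analytic arc.

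Our construction is closest to work on Padé approximation. Equality of the harmonic measures on the two sides of an arc is the symmetry property of Stahl [St86]. Baratchart and Yattselev [BaYa09] showed that an analytic arc can be made symmetric by a suitable choice of interpolation points, and derived asymptotics for smooth weights. We borrow this idea of compensating for curvature by finite poles. What we add is the link with the length of the recursion, and bounds on the whole basis that hold at every step and for arbitrary measures.

**2.2. Bounded variable metrics.** Let $A$ be a normal matrix, or a bounded normal operator on a Hilbert space, and let $\|\underline r_0\|=1$. The *spectral measure* $\mu$ is the probability measure with $\|f(A)\underline r_0\|^2=\int|f|^2d\mu$. We identify $f(A)\underline r_0$ with $f\in L^2(\mu)$. Then $A$ and $A^*$ act as multiplication by $z$ and $\bar z$, and $\mathcal K_n=\mathcal P_{n-1}$.

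Let $d\le\infty$ be the number of points in the support of $\mu$. Let $q_n$, $0\le n<d$, be the orthonormal polynomials with positive leading coefficients. Let $H$ be the Hessenberg matrix with entries $H_{jn}=\langle Aq_n,q_j\rangle$.

**Definition 2.1:** The measure $\mu$ *admits an $(s+2)$-term recursion with bound $K$* if there is an HPD $B$ with $\mathcal C(B)\le K$ such that the $B$-orthonormal vectors $p_n\in\mathcal K_{n+1}$ satisfy

$$Ap_n\in\mathrm{sp}\{p_{n-s},\dots,p_{n+1}\},\qquad 0\le n<d.\tag{2.1}$$

Vectors with index outside $[0,d)$ are omitted. A compact set $\Omega$ *belongs to* $\mathrm{VM}(s)$ if one $K$ serves all finitely supported probability measures on $\Omega$. Equivalently, one $K$ serves all normal matrices with spectrum in $\Omega$ and all $\underline r_0\neq0$.

Put $V_{jn}=\langle p_n,q_j\rangle$. The condition on $\mu$ says that there is an upper triangular $V$, with upper triangular inverse, such that

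$$\|V\|^2\|V^{-1}\|^2\le K,\qquad T=V^{-1}HV\ \text{ satisfies }\ T_{jn}=0\ \text{ for } j<n-s.\tag{2.2}$$

Conversely, given $V$, take $B=V^{-*}V^{-1}$ on the closed Krylov space, as in [BaMa94], and a suitable multiple of the identity on its orthogonal complement.

**Convergence bounds:** Let $\Omega\in\mathrm{VM}(s)$, and let $A$ be a nonsingular normal matrix with spectrum in $\Omega$. The iterates that minimize the $B$-norm of the error have errors within a factor $\sqrt K$ of the smallest possible ones. The iterates that minimize the $B$-norm of the residual satisfy

$$\|\underline r_n\|\le\sqrt K\,\|\underline r_n^{\rm GMRES}\|\qquad\text{for all } n.$$

Once $T$ is known, the latter are updated with $O(s)$ vectors, as in QMR.

**2.3. Two constants of an arc.** An *analytic arc* is a set $\Gamma=\gamma([-1,1])$, where $\gamma$ is analytic and injective near a closed elliptic disc with foci $\pm1$. Let $U_0$ be the image of the open elliptic disc. We call $U_0$, and the images of the smaller confocal discs, *elliptic neighborhoods*. The reflection $\zeta^*=\gamma(\overline{\gamma^{-1}(\zeta)})$ fixes each point of $\Gamma$ and preserves each elliptic neighborhood. The function $S(\zeta)=\overline{\zeta^*}$ is analytic and injective.

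Let $\Phi$ map the complement of $\Gamma$ conformally onto $\{|u|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Put $\Psi=\Phi^{-1}$ and $g=\log|\Phi|$. By Schwarz reflection, $\chi(v)=\Phi(\gamma((v+1/v)/2))$ extends from $|v|>1$ to an injective analytic function near the unit circle. Hence $\Psi$ is analytic across the circle. Moreover,

$$\iota(u)=\chi\big(1/\chi^{-1}(u)\big)$$

is an analytic, orientation reversing involution of the circle with $\Psi\circ\iota=\Psi$. It exchanges the two sides of $\Gamma$.

The equilibrium measure $\omega$ of $\Gamma$ is the image of $d\theta/2\pi$ under $\Psi(e^{i\theta})$. The ratio of the contributions of the two sides to its density is $|\iota'|$. Define

$$\rho(\Gamma)=\max_{|u|=1}|\iota'(u)|=1\Big/\min_{|u|=1}|\iota'(u)|\ \ge 1 .$$

Next, fix an analytic branch on $U_0\times U_0$ of

$$k(z,y)=\log\frac{z-y}{S(z)-S(y)} .$$

This function is symmetric, and it is purely imaginary on $\Gamma\times\Gamma$. For $y\in\Gamma$,

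$$\mathrm{Re}\,k(\zeta,y)=\log|\zeta-y|-\log|\zeta^*-y| .\tag{2.3}$$

Define

$$b(\theta,y)=\frac{\partial}{\partial\theta}\,\mathrm{Im}\,k(\Psi(e^{i\theta}),y),\qquad \beta(\Gamma)=\max_{\theta,\ y\in\Gamma}b(\theta,y).$$

Thus $b$ is twice the rate at which the line through $y$ and $\Psi(e^{i\theta})$ turns.

LEMMA 2.1. *We have*

$$\int \mathrm{Re}\,k(\zeta,y)\,d\omega(y)=g(\zeta)-g(\zeta^*),\qquad \int b(\theta,y)\,d\omega(y)=1-|\iota'(e^{i\theta})| .\tag{2.4}$$

*In particular $\beta\ge1-1/\rho$, with equality if $b$ does not depend on $y$.*

Proof: The first identity follows from (2.3) and $\int\log|\zeta-y|\,d\omega(y)=g(\zeta)+\log\mathrm{cap}\,\Gamma$. If $\zeta=\Psi(u)$ with $|u|>1$, then $g(\zeta)=\log|u|$ and $g(\zeta^*)=\log|\iota(1/\bar u)|$. Take the radial derivative at $|u|=1$ and use the Cauchy–Riemann equations. □

The *Szegő class* of $\Gamma$ consists of the probability measures $d\mu=f\,d\omega$ with $\int\log f\,d\omega>-\infty$. For these, a theorem of Widom [Wi69, Section 12] states that

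$$q_n/\Phi^n\ \text{ converges to a zero-free analytic function,}\tag{2.5}$$

locally uniformly in the complement of $\Gamma$, including at $\infty$.

## 3. Construction of the metric.

Throughout this section $\mu$ is a probability measure on an analytic arc $\Gamma$. After scaling, we may assume that $\Gamma$ lies in the unit disc.

**3.1. The left subspaces.** For $j\ge0$, let $\ell_j=1$ if $s$ divides $j$. Otherwise let $\ell_j=z-\zeta_j$, where the *pole* $\zeta_j\notin\Gamma$ is still to be chosen. Given a continuous zero-free function $w_0$ on $\Gamma$, put

$$w_n=\frac{w_0}{\ell_0\cdots\ell_{n-1}},\qquad \mathcal Y_n=\{\overline{w_np}:\ p\in\mathcal P_{n-1}\}.$$

A product of $s$ consecutive factors $\ell_j$ has degree $s-1$. Therefore

$$\mathcal Y_n\subset\mathcal Y_{n+1},\qquad A^*\mathcal Y_n\subset\mathcal Y_{n+s}.\tag{3.1}$$

These inclusions will give the short recursion. To bound the metric, we must keep $\mathcal Y_n$ close to $\mathcal K_n$.

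If $p$ is monic with zeros $y_i\in\Gamma$, then $p=\bar p\,\exp\sum_ik(z,y_i)$ on $\Gamma$. This suggests making $w_n$ comparable to $e^{-\Theta_n}$, where

$$\Theta_n(z)=\int k(z,y)\,d\nu_n(y),\qquad d\nu_n=\sum_{j<n}|q_j|^2\,d\mu .$$

Accordingly we write $w_n=\mathrm{const}\cdot e^{\phi_n-\Theta_n}$. Then $\mathcal Y_n=\mathcal Y_n(\phi_n)$, where

$$\mathcal Y_n(\phi)=\{\overline{e^{\phi-\Theta_n}p}:\ p\in\mathcal P_{n-1}\}.$$

**3.2. Estimates that hold for every measure.** Fix an elliptic neighborhood $U$. Let $\mathcal A$ be the space of functions analytic in $U$ and continuous on its closure, with the maximum norm. Cauchy's formula gives $\mathrm{Lip}(\phi)\le C\|\phi\|_{\mathcal A}$. No constant in this subsection depends on $\mu$ or $n$.

For $n\le d$, let $\mathbf E_n$ denote expectation over points $y_1,\dots,y_n$ with law

$$\frac{|\Delta|^2}{n!\,Z_n}\,d\mu(y_1)\cdots d\mu(y_n),\qquad \Delta=\prod_{i<j}(y_j-y_i).$$

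Here $Z_n$ is the Gram determinant of $1,\dots,z^{n-1}$. These points form the determinantal process with kernel $G_n(x,y)=\sum_{j<n}q_j(x)\overline{q_j(y)}$, and their mean counting measure is $\nu_n$. Put

$$X=\sum_i\delta_{y_i}-\nu_n,\qquad X(f)=\int f\,dX,\qquad \Lambda_n(\zeta)=G_n(\zeta,\zeta)^{1/2}=\max_{0\ne p\in\mathcal P_{n-1}}\frac{|p(\zeta)|}{\|p\|}.$$

Estimates like (3.2) below are known for measures on the real line [BrDu14].

LEMMA 3.1. *For every real Lipschitz function $f$ on $\Gamma$,*

$$\mathbf E_nX(f)^2\le\mathrm{Lip}(f)^2,\qquad 1\le\mathbf E_ne^{X(f)}\le e^{\mathrm{Lip}(f)^2/2}.\tag{3.2}$$

*For $\zeta\in\partial U$ and $1\le n\le d$,*

$$C^{-1}\Lambda_n(\zeta)\le|e^{\Theta_n(\zeta)}|\,\Lambda_n(\zeta^*)\le C\Lambda_n(\zeta).\tag{3.3}$$

Proof: The variance of $X(f)$ is $\frac12\iint(f(x)-f(y))^2|G_n|^2\,d\mu\,d\mu$. If $\Pi$ is the orthogonal projector onto $\mathcal K_n$, then

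$$\tfrac12\iint|x-y|^2|G_n|^2\,d\mu\,d\mu=\|A\Pi\|_F^2-\|\Pi A\Pi\|_F^2=\|(I-\Pi)A\Pi\|_F^2\le1,$$

because $(I-\Pi)A\Pi$ has rank at most one. This proves the first bound.

The function $t\mapsto\log\mathbf E_ne^{tX(f)}$ and its first derivative vanish at $0$. Its second derivative is the variance of $\sum f(y_i)$ for the measure $e^{tf}\mu$, so it lies in $[0,\mathrm{Lip}(f)^2]$. This proves the rest of (3.2).

Writing $\Delta$ as a multiple of $\det[q_j(y_i)]$ and integrating out all variables but one gives

$$\Lambda_n(\zeta)^2=\frac{Z_{n-1}}{Z_n}\,\mathbf E_{n-1}\prod_i|\zeta-y_i|^2 .$$

Apply (3.2) to $f(y)=2\log|\zeta-y|$, and note that $\nu_n-\nu_{n-1}$ is a probability measure. It follows that on $\partial U$ the function $\Lambda_n(\zeta)$ is within constant factors of $(Z_{n-1}/Z_n)^{1/2}\exp\int\log|\zeta-y|\,d\nu_n$. Now (2.3) gives (3.3). □

The next lemma says that $\mathcal Y_n(\phi)$ nearly contains the earlier Krylov subspaces and is nearly contained in the later ones.

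LEMMA 3.2. *There is a $\lambda<1$ such that, for $\phi$ in a bounded subset of $\mathcal A$ and $1\le i\le n\le j\le d$,*

$$\mathrm{dist}(p,\mathcal Y_n(\phi))\le C\lambda^{n-i}\|p\|\quad(p\in\mathcal K_i),\qquad \mathrm{dist}(f,\mathcal K_j)\le C\lambda^{j-n}\|f\|\quad(f\in\mathcal Y_n(\phi)).$$

Proof: By Hilbert's lemniscate theorem, some polynomial has modulus at most $1$ on $\Gamma$ and greater than $1$ on $\partial U$. Multiplying by its powers in the extremal formula for $\Lambda_i$ gives $\Lambda_i\le C\lambda^{j-i}\Lambda_j$ on $\partial U$ whenever $i\le j\le d$.

Let $h\in\mathcal A$ and $p\in\mathcal K_i$. The function $F(\zeta)=h(\zeta)e^{\Theta_n(\zeta)}\overline{p(\zeta^*)}$ belongs to $\mathcal A$. By (3.3), on $\partial U$,

$$|F(\zeta)|\le\|h\|_{\mathcal A}\|p\|\,|e^{\Theta_n(\zeta)}|\,\Lambda_i(\zeta^*)\le C\|h\|_{\mathcal A}\|p\|\,\lambda^{j-i}\Lambda_j(\zeta).$$

Let $v\perp\mathcal K_j$ be a unit vector. For $q\in\mathcal P_{j-1}$, the quotient $(q(\zeta)-q(z))/(\zeta-z)$ lies in $\mathcal K_j$. Hence

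$$q(\zeta)\,\langle(\zeta-z)^{-1},v\rangle=\langle q(z)(\zeta-z)^{-1},v\rangle .$$

Taking the extremal $q$ gives $|\langle(\zeta-z)^{-1},v\rangle|\le C/\Lambda_j(\zeta)$. Cauchy's formula for $F$ on $\partial U$ now bounds $\langle F,v\rangle$, and so

$$\mathrm{dist}(he^{\Theta_n}\bar p,\ \mathcal K_j)\le C\|h\|_{\mathcal A}\,\lambda^{j-i}\|p\| .$$

Recall that $\Theta_n$ is imaginary on $\Gamma$. For the second claim, take $i=n$ and $h(\zeta)=\exp\overline{\phi(\zeta^*)}$. For the first, take $j=n$ and $h=e^{-\phi}$, multiply by $e^{\phi-\Theta_n}$, and conjugate. □

Lemma 3.2 does not exclude breakdown, in which a nonzero vector of $\mathcal K_n$ is orthogonal to $\mathcal Y_n$. To measure the distance from breakdown, define

$$Q=\tfrac12\iint k(x,y)\,dX(x)\,dX(y)-\tfrac12\int k(y,y)\,dX(y),\qquad D_n(\phi)=\mathbf E_n\,e^{Q+X(\phi)} .$$

The function $D_n$ is entire on $\mathcal A$. Since $Q$ is imaginary, (3.2) gives $|D_n(\phi)|\le\exp(C\|\phi\|_{\mathcal A}^2)$. By Cauchy's estimates, each derivative of $D_n$ is bounded on bounded sets, uniformly in $\mu$ and $n$.

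LEMMA 3.3. *The product of the cosines of the principal angles between $\mathcal K_n$ and $\mathcal Y_n(\phi)$ is at least $|D_n(\phi)|\,e^{-\mathrm{Lip}(\phi)^2}$.*

Proof: Put $w=e^{\phi-\Theta_n}$ and $a=\exp\int\mathrm{Re}\,\phi\,d\nu_n$. Use the bases $z^i$ and $\overline{wz^j}$, $0\le i,j<n$. By Andréief's identity, their mixed Gram determinant is

$$\det\Big[\int z^{i+j}w\,d\mu\Big]=Z_n\,\mathbf E_n\Big[(\Delta/\bar\Delta)\prod_iw(y_i)\Big].$$

Here $\Delta/\bar\Delta=\exp\sum_{i<j}k(y_i,y_j)$, and the exponent equals $Q+X(\Theta_n)$ plus an imaginary constant. The determinant therefore has modulus $Z_n\,a\,|D_n(\phi)|$.

The Gram determinants of the two bases are $Z_n$ and $Z_na^2\,\mathbf E_ne^{2X(\mathrm{Re}\,\phi)}$. Divide by their square roots and apply (3.2). □

**3.3. The choice of the poles.** We will represent the increments of $\Theta_n$ by continuous distributions of poles, and then round these to single poles. The rounding errors must not accumulate. The sign balancing step in the next proof is of the kind studied by Beck [Be81]. For a power series $f=\sum a_mx^m$, write $\|f\|_r=\sum|a_m|r^m$.

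LEMMA 3.4. *Let $0<r'<r$. Let $F_0,F_1,\dots$ be maps from $[0,1]$ to power series that are $1$-Lipschitz for $\|\cdot\|_r$. There are $t_j\in[0,1]$ such that, for all $n$,*

$$\Big\|\sum_{j<n}\Big(F_j(t_j)-\int_0^1F_j(t)\,dt\Big)\Big\|_{r'}\le C(r,r').$$

Proof: Put $r_i=r'+(r-r')/(i+1)$, so that $r_{i+1}/r_i\le1-c/(i+1)^2$. We claim that, for a large integer $C_1$, any $N=N_i=C_1(i+1)^3$ series of $r_i$-norm at most $1$ contain a nonempty subfamily with a signed sum of $r_{i+1}$-norm at most $1/2$.

To see this, let $m_0=\lceil c^{-1}(i+1)^2\log8N\rceil$. In each of the $2^N$ subset sums, the terms of degree at least $m_0$ have total $r_{i+1}$-norm at most $1/8$. Locate the numbers $a_mr_{i+1}^m$, $m<m_0$, in a square grid of mesh $1/(8m_0)$. There are at most $(17Nm_0)^{2m_0}$ outcomes, which is less than $2^N$ if $C_1$ is large. Two subset sums have the same outcome, and their difference is the required signed sum.

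Now take a finite sequence with $\|v_j\|_r\le1$, and feed it in order into buffer $0$. Whenever buffer $i$ holds $N_i$ items, remove a subfamily as in the claim, rescaled by $2^{-i}$, and pass its signed sum to buffer $i+1$. Items in buffer $i$ then have $r_i$-norm at most $2^{-i}$. Each buffer in use passes on fewer items than it receives, so the process ends.

Give the sign $+$ to all remaining items. This determines a sign for every $v_j$. The $n$th signed partial sum is a signed sum of the items held after $n$ terms were read. Its $r'$-norm is therefore at most $C_2=\sum_iN_i2^{-i}$. By a diagonal argument, signs with this bound also exist for infinite sequences.

Finally, choose the binary digits of all the $t_j$, one position at a time. Consider a dyadic interval of length $2^{-i}$. The means of $F_j$ over its two halves differ from the mean over the whole interval by $\pm v_j$, where $\|v_j\|_r\le2^{-i}$. Select the halves by the signs just obtained. The total error is at most $\sum_i2^{-i}C_2$. □

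From here through Lemma 3.8 we make the following assumption. There are numbers $\varepsilon>0$ and $C_0$, and probability measures $\tau_0,\tau_1,\dots$ on $\Gamma$, such that with $f_j=\int k(\cdot,y)\,d\tau_j(y)$,

$$\int b(\theta,y)\,d\tau_j(y)\le1-\frac1s-2\varepsilon,\qquad \Big|\mathrm{Re}\Big(\Theta_n-\sum_{j<n}f_j\Big)\Big|\le C_0\ \text{ on }U_0,\tag{3.4}$$

for all $\theta$, all $j$, and all $n\le d$. Since $b$ has mean zero in $\theta$, this forces $s\ge2$. Constants may now depend on $\Gamma$, $s$, $\varepsilon$ and $C_0$, but on nothing else. We write $\Gamma_R$ for the curve $|\Phi|=R$.

LEMMA 3.5. *There are $R>1$, an integer $M$, an elliptic neighborhood $U$ with closure inside $\Gamma_R$, and a compact set $\mathcal S\subset\mathcal A$, depending only on $\Gamma,s,\varepsilon,C_0$, with the following property. Call an index $j$ reserved if $j\equiv1\pmod{sM}$. Let $w_0=1$, and let the poles with reserved indices be arbitrary points with $3R\le|\Phi|\le5R$. Then the other poles can be placed on $\Gamma_R$ so that $\phi_n\in\mathcal S$ for all $n\le d$.*

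Proof: The function $f_j\circ\Psi$ is analytic and uniformly bounded in a fixed annulus about the unit circle, and it is imaginary on the circle. Hence

$$\mathrm{Re}\,f_j(\Psi(re^{i\theta}))=\sum_{m\ne0}a_m\sinh(|m|\log r)\,e^{im\theta},\qquad \sum_{m\ne0}|m|a_me^{im\theta}=\int b(\theta,y)\,d\tau_j(y).$$

The $a_m$ decay geometrically, uniformly in $\tau_j$.

Take $R$ close to $1$. Extend $\mathrm{Re}\,f_j$ from the inside of $\Gamma_R$ to the outside by

$$\Big(1-\frac1s\Big)\log\frac rR+\sum_{m\ne0}a_m\sinh(|m|\log R)\,(R/r)^{|m|}e^{im\theta}.$$

The result is continuous, and it is harmonic off $\Gamma_R$. By Liouville's theorem it equals $\int\log|z-\zeta|\,d\sigma_j(\zeta)$ plus a constant, where $\sigma_j$ is the measure on $\Gamma_R$ given by the jump of the normal derivative:

$$d\sigma_j=\Big(1-\frac1s-\sum_{m\ne0}|m|a_mR^{|m|}e^{im\theta}\Big)\frac{d\theta}{2\pi}.$$

This measure has mass $1-1/s$. By (3.4), we can fix $R$ so that its density with respect to $d\theta/2\pi$ is at least $\varepsilon$.

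Fix $z_0\in\Gamma$. For $z$ inside $\Gamma_R$, put $L_\zeta(z)=\int_{z_0}^z dx/(x-\zeta)$, integrating inside $\Gamma_R$. Then

$$f_j-f_j(z_0)=\int L_\zeta\,d\sigma_j(\zeta).$$

As a function of $\zeta$, $L_\zeta(z)$ is analytic on and outside $\Gamma_R$, including at $\infty$. Thus, for a reserved pole $\xi$, Poisson's formula writes $L_\xi$ as an average of the $L_\zeta$, $\zeta\in\Gamma_R$, with a density at most $2$.

Choose $M$ with $sM\varepsilon\ge3$, and divide the indices into consecutive *blocks* of length $sM$. Each block has one reserved pole and $(s-1)M-1$ other poles. Add the $\sigma_j$ of a block and subtract the Poisson measure of its reserved pole. What remains has mass $(s-1)M-1$ and density at least $1$. Assign an equal share of it to each of the other poles.

Each share is a probability measure with density at least $1/(sM)$. It is therefore the image of Lebesgue measure under a uniformly Lipschitz map $t\mapsto\zeta_j(t)$ from $[0,1]$ to $\Gamma_R$.

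Choose $U$ with closure inside $\Gamma_R$. Map the inside of $\Gamma_R$ conformally onto the unit disc, and take $r'<r<1$ so that the closure of $U$ goes into $|x|<r'$. Apply Lemma 3.4 to a fixed multiple of the maps $t\mapsto L_{\zeta_j(t)}$, and put $\zeta_j=\zeta_j(t_j)$. We may take

$$\phi_n=\Theta_n-\Theta_n(z_0)-\sum_{j<n,\ s\nmid j}L_{\zeta_j}.$$

This function is the sum of three parts. The first is $\Theta_n-\sum_{j<n}f_j$, normalized to vanish at $z_0$, which is controlled by (3.4) and the Borel–Carathéodory inequality. The second is the rounding error of the complete blocks, controlled by Lemma 3.4. The third consists of boundedly many bounded terms from an incomplete block. Hence $\|\phi_n\|_{r'}\le C$. By Montel's theorem, this ball has compact closure $\mathcal S$ in $\mathcal A$. □

**3.4. Avoiding breakdown.** We now use the reserved poles to keep every $D_n(\phi_n)$ away from zero. Fix distinct points $\xi_1,\xi_2,\dots$ on $\Gamma_{4R}$, and put $h_l=1/(z-\xi_l)$. The span of the $h_l$ is dense in $\mathcal A$. Indeed, a functional that annihilates them annihilates $1/(z-\xi)$ for every $\xi$ outside the closure of $U$, and hence all polynomials.

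Let $\partial_l$ denote differentiation in the direction $h_l$. We first show that $D_n$ cannot vanish to high order.

LEMMA 3.6. *There are $L$ and $c_0>0$ such that, for every probability measure on $\Gamma$, every $n\le d$ and every $\phi\in\mathcal S$, some multi-index $\alpha=(\alpha_1,\dots,\alpha_L)$ with $|\alpha|\le L$ satisfies $|\partial^\alpha D_n(\phi)|\ge c_0$.*

Proof: Suppose not. Then for each $L$ there are a function $D^{(L)}$ of the form $D_n$ and a point $\phi^{(L)}\in\mathcal S$ at which all these derivatives are smaller than $1/L$.

The $D^{(L)}$ are uniformly bounded and equicontinuous on bounded subsets of the separable space $\mathcal A$. Along a subsequence, they converge pointwise to a continuous function $D$, and $\phi^{(L)}\to\phi$. For each $m$, the function $D(\phi+\sum_{l\le m}t_lh_l)$ is a locally uniform limit of entire functions of $t$, and all its Taylor coefficients vanish. By density, $D=0$ on $\mathcal A$.

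We show that this is impossible. Let $\psi_j\in\mathcal A$ be the Chebyshev polynomial of degree $j$ composed with $\gamma^{-1}$. It is real on $\Gamma$, and $\mathbf E_nX(\psi_j)^2\le Cj^4$ by (3.2). Expand $k(x,y)$ in the products $\psi_i(x)\psi_j(y)$, and $k(y,y)$ in the $\psi_j(y)$. The coefficients are imaginary and decay geometrically. Truncation gives a fixed real polynomial $P$ in a fixed vector of statistics $Y=(X(\psi_1),\dots,X(\psi_m))$ such that

$$\mathbf E_n|Q-iP(Y)|\le1/8\qquad\text{for all }\mu\text{ and }n.$$

By Chebyshev's inequality, some fixed cube contains $Y$ with probability at least $23/24$. Choose a trigonometric polynomial $W$, of large period, with $|W|\le2$ everywhere and $|W-e^{-iP}|\le1/8$ on the cube. Then

$$\big|\mathbf E_n[e^QW(Y)]-1\big|\le\mathbf E_n|W(Y)-e^{-Q}|\le3/8 .$$

But $\mathbf E_n[e^QW(Y)]$ is a fixed linear combination of the values of $D_n$ at finitely many fixed points of $\mathcal A$. Along our subsequence it tends to zero, a contradiction. □

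Moving the poles would destroy the balance achieved in Lemma 3.5. Instead we exchange them, which has no effect once both poles have been used.

LEMMA 3.7. *The function $w_0$ and the poles can be chosen so that $\|\phi_n\|_{\mathcal A}\le C$ and $|D_n(\phi_n)|\ge c$ for all $n\le d$.*

Proof: Choose a multiple $J$ of $L$ so large that

$$2JsML\,\Big(1-\frac1{2L}\Big)^{J/L}<1.\tag{3.5}$$

Group the indices into *periods*, numbered $a=0,1,\dots$, of $2J$ blocks each.

For $a\ge0$ and $1\le i\le J$, the *switch* $(a,i)$ consists of two indices: the $i$th reserved index $j$ of period $a-1$, and the $(J+i)$th reserved index $j'$ of period $a+1$. Its *direction* is the $l\in\{1,\dots,L\}$ with $l\equiv i\pmod L$. Its *stage* is $t=(a\bmod3)J+i$. Set

$$\zeta_j=\xi_l,\qquad\zeta_{j'}=\xi_l+\eta_t,$$

where the small numbers $\eta_1,\dots,\eta_{3J}\in(0,1)$ are specified below, independently of $\mu$. Reserved poles that belong to no switch are set to $\xi_1$. Choose all other poles by Lemma 3.5.

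To *throw* the switch is to exchange its two poles. This adds

$$\delta=\log\frac{z-\xi_l}{z-\xi_l-\eta_t}=\eta_th_l+O(\eta_t^2)$$

to $\phi_n$ for $j<n\le j'$, and changes no other $\phi_n$. When $a=0$ there is no index $j$. In that case we replace $\zeta_{j'}$ by $\xi_l$ and multiply $w_0$ by $e^\delta$, which adds $\delta$ to $\phi_n$ for $n\le j'$.

A switch $(a,i)$ thus affects all of period $a$, and nothing outside periods $a-1$, $a$ and $a+1$. Each $\phi_n$ is affected by at most one switch of each stage.

We decide the switches stage by stage. After stage $t$, each $n\le d$ will carry a multi-index $\alpha(n)$ with

$$|\alpha(n)|\le L,\qquad|\partial^{\alpha(n)}D_n(\phi_n)|\ge c_t .\tag{3.6}$$

For $t=0$ this is Lemma 3.6. Given $c_{t-1}$, take $\eta_t$ so small that the points $\xi_l+\eta_t$ are admissible in Lemma 3.5 and $\|\delta\|_{\mathcal A}\le2^{-t}$. All $\phi_n$ then stay within distance $1$ of $\mathcal S$, where the derivatives of $D_n$ are uniformly bounded. By Taylor's formula, we can also take $\eta_t$ so small that throwing a switch has the following effects on each affected $n$:

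* It changes $\partial^{\alpha(n)}D_n(\phi_n)$ by at most $c_{t-1}/2$.
* If $\alpha_l(n)\ge1$, it changes $\partial^{\alpha'}D_n(\phi_n)$ by at least $\eta_tc_{t-1}/2$, where $\alpha'$ is $\alpha(n)$ with its $l$th entry lowered by one.

Put $c_t=\eta_tc_{t-1}/4$. By the first property, (3.6) holds with the old $\alpha(n)$ whatever we decide.

Now consider a switch $(a,i)$ of stage $t$, and the indices $n\le d$ of period $a$ with $\alpha_l(n)\ge1$. By the second property, for each such $n$ at least one position of the switch gives $|\partial^{\alpha'}D_n(\phi_n)|\ge c_t$. Choose a position that does so for at least half of these $n$, and replace their $\alpha(n)$ by $\alpha'$.

Since $\alpha_l(n)\le L$, this multiplies the sum of $\alpha_l(n)$ over the period by at most $1-1/(2L)$. That sum starts at no more than $2JsML$, and each period has $J/L$ switches of direction $l$. By (3.5), every $\alpha(n)$ is zero after stage $3J$. The lemma follows with $c=c_{3J}$. □

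**3.5. The metric.** We can now bound the direction vectors of the projection method with left subspaces $\mathcal Y_n$.

LEMMA 3.8. *If (3.4) holds, then $\mu$ admits an $(s+2)$-term recursion with a bound that depends only on $\Gamma$, $s$, $\varepsilon$ and $C_0$.*

Proof: Take the subspaces $\mathcal Y_n$ given by Lemma 3.7. By Lemma 3.3, the cosines of all principal angles between $\mathcal K_n$ and $\mathcal Y_n$ are bounded below. Hence the projector $P_n$ onto $\mathcal K_n$ along $\mathcal Y_n^\perp$ exists, and $\|P_n\|\le C$. For $n<d$, put

$$p_n=(I-P_n)q_n\in\mathcal K_{n+1}\cap\mathcal Y_n^\perp,\qquad \tilde p_n=P_{n+1}^*q_n\in\mathcal Y_{n+1}.$$

These vectors are uniformly bounded. Since the $\mathcal Y_n$ are nested, $\langle p_j,\tilde p_n\rangle=\langle P_{n+1}p_j,q_n\rangle=\delta_{jn}$.

The coefficient of $p_j$ in $Ap_n$ is $\langle p_n,A^*\tilde p_j\rangle$. If $j<n-s$, then $A^*\tilde p_j\in\mathcal Y_n$ by (3.1), so this coefficient is zero. This proves (2.1).

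The matrix $V_{jn}=\langle p_n,q_j\rangle$ is unit upper triangular, and $(V^{-1})_{jn}=\langle q_n,\tilde p_j\rangle$. For $j<n$, Lemma 3.2 gives

$$|V_{jn}|\le\|p_n\|\,\mathrm{dist}(q_j,\mathcal Y_n)\le C\lambda^{n-j},\qquad |(V^{-1})_{jn}|\le\mathrm{dist}(\tilde p_j,\mathcal K_n)\le C\lambda^{n-j}.$$

Summing over the diagonals bounds $\|V\|$ and $\|V^{-1}\|$ by $C/(1-\lambda)$. Thus (2.2) holds. □

THEOREM 3.9. *Let $\Gamma$ be an analytic arc with $\beta(\Gamma)<1-1/s$. There is a $K=K(\Gamma,s)$ such that every probability measure on $\Gamma$ admits an $(s+2)$-term recursion with bound $K$. In particular, $\Gamma\in\mathrm{VM}(s)$.*

Proof: Take $d\tau_j=|q_j|^2d\mu$ for $j<d$, and $\tau_j=\omega$ for $j\ge d$. Then (3.4) holds with $C_0=0$ and $2\varepsilon=1-1/s-\beta$. □

THEOREM 3.10. *Let $\Gamma$ be any analytic arc, and let $s>\rho(\Gamma)$. Every measure in the Szegő class of $\Gamma$ admits an $(s+2)$-term recursion with a finite bound, which may depend on the measure.*

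Proof: Take $\tau_j=\omega$ for all $j$. By (2.4), the first part of (3.4) holds with $2\varepsilon=1/\rho-1/s$.

By (2.5), $\log\Lambda_n=ng+O(1)$ on $\partial U_0$. Applying (3.3) with $U=U_0$ gives

$$\mathrm{Re}\,\Theta_n(\zeta)=n\big(g(\zeta)-g(\zeta^*)\big)+O(1),\qquad\zeta\in\partial U_0 .$$

The second part of (3.4) now follows from (2.4) and the maximum principle. □

## 4. Lower bounds on the length of the recursion.

The bounds in this section apply to every metric, however it is obtained. The first rests on a comparison of bandwidths. If $f$ has degree $m$, then $f(T)$ has at most $sm$ nonzero superdiagonals, whereas $f(H)$ can have substantial entries near superdiagonal $\rho m$.

THEOREM 4.1. *Let $\Gamma$ be an analytic arc, and let $s<\rho(\Gamma)$. No measure in the Szegő class of $\Gamma$ admits an $(s+2)$-term recursion with a finite bound.*

Proof: Suppose that (2.2) holds. For a polynomial $f$ of degree $m$, let $\hat f_j$ be the Fourier coefficients of $f(\Psi(e^{i\theta}))$, so that $f=\sum_{j\le m}\hat f_j\Phi^j$. We also have

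$$f=\sum_{j\le m}f(H)_{n+j,n}\,q_{n+j}/q_n .$$

By (2.5), the Laurent series of $q_{n+j}/q_n$ at $\infty$ tends, coefficient by coefficient, to that of $\Phi^j$. Comparing coefficients from the top down gives

$$\lim_{n\to\infty}f(H)_{n+j,n}=\hat f_j .\tag{4.1}$$

Fix a Banach limit $\mathrm{Lim}$. For a bounded infinite matrix $E$ with finitely many nonzero subdiagonals, define the seminorm

$$[E]=\Big(\sum_j\mathrm{Lim}_n\,|E_{n,n+j}|^2\Big)^{1/2}\le\|E\| .$$

If $F$ is another such matrix, with $i$ subdiagonals, then

$$[FE]\le\|F\|\,[E],\qquad[EF]\le\|F\|\,[E].\tag{4.2}$$

Indeed, the entries of column $n$ of $FE$ in rows $\ge n-j$ involve only the entries of column $n$ of $E$ in rows $\ge n-j-i$. Take norms, apply the shift invariant functional $\mathrm{Lim}$, and let $j\to\infty$. The second inequality follows in the same way from rows.

Let $E_{(N)}$ be the Fejér mean of $E$, obtained by multiplying its $j$th diagonal by $\max(0,1-|j|/N)$. It is an average of diagonal unitary similarities of $E$, so $\|E_{(N)}\|\le\|E\|$. By dominated convergence, $[E-E_{(N)}]\to0$.

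We have $f(H)=Vf(T)V^{-1}$ and $\|f(T)\|\le\sqrt K\|f\|_\Gamma$. Hence (4.2) gives numbers $\varepsilon_N\to0$, independent of $f$, with

$$\big[\,f(H)-V_{(N)}\,f(T)\,(V^{-1})_{(N)}\big]\le\varepsilon_N\|f\|_\Gamma .$$

The subtracted matrix vanishes above superdiagonal $sm+2N$. By (4.1),

$$\sum_{j<-sm-2N}|\hat f_j|^2\le\varepsilon_N^2\|f\|_\Gamma^2 .\tag{4.3}$$

Let $f$ be the Faber polynomial of degree $m$, which is the polynomial part of $\Phi^m$. The function $u^m+\iota(u)^m$ is invariant under $\iota$, so it is an analytic function of $z=\Psi(u)$ near $\Gamma$. On a fixed curve $\Gamma_R$ close to $\Gamma$ we have $|\iota(u)|<1$, so there it differs from $\Phi^m$ by $o(1)$. Cauchy's formula gives

$$f(\Psi(u))=u^m+\iota(u)^m+o(1),\qquad|u|=1,\quad m\to\infty .\tag{4.4}$$

Since $s<\rho$, there are $\varepsilon>0$ and a smooth nonzero function $\varphi\ge0$ on the circle, supported where $|\iota'|\ge s+\varepsilon$. Fix $N$ and let $j\ge-sm-2N$. In the integral for the $j$th Fourier coefficient of $\varphi\iota^m$, the derivative of the phase has modulus

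$$m|\iota'|+j\ \ge\ \varepsilon m/2+(j+sm+2N)$$

for large $m$. The second derivative is $O(m)$. One integration by parts bounds the coefficient by a constant divided by the right side. The squares of these coefficients therefore sum to $O(1/m)$.

Combining this with (4.3), Parseval's identity, and $\|f\|_\Gamma\le3$ gives

$$\limsup_{m\to\infty}\big|\langle f\circ\Psi,\varphi\iota^m\rangle\big|\le3\varepsilon_N\|\varphi\|_2 ,$$

where the inner product is that of $L^2(d\theta/2\pi)$. By (4.4) and another integration by parts, the inner product tends to the mean of $\varphi$, which is positive. Letting $N\to\infty$ gives a contradiction. □

COROLLARY 4.2. *If an analytic arc $\Gamma$ belongs to $\mathrm{VM}(s)$, then $s\ge\rho(\Gamma)$.*

Proof: Take finitely supported measures on $\Gamma$ that converge weakly to $\omega$. Their Hessenberg matrices converge entrywise to that of $\omega$. Scale the matrices $V$ in (2.2) so that $\|V^{-1}\|=1$, and pass to a subsequence along which $V$ and $V^{-1}$ converge entrywise. Each entry of $VV^{-1}$ and of $V^{-1}HV$ is a sum of a fixed finite number of terms. Thus (2.2) holds for $\omega$, and Theorem 4.1 applies. □

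The last result explains why we consider arcs rather than closed curves or regions. Its proof is the usual argument for the decay of inverses of band matrices [DMS84].

THEOREM 4.3. *If a compact set $\Omega$ belongs to $\mathrm{VM}(s)$ for some $s$, then $\Omega$ has connected complement and empty interior.*

Proof: Let $\zeta\notin\Omega$, let $\mu$ be finitely supported on $\Omega$, and put $E=T-\zeta I$. The singular values of $E$ lie in an interval $[a_1,a_2]$, $a_1>0$, that does not depend on $\mu$. With $\underline\epsilon_0$ the first unit vector, write

$$(I-EE^*/a_2^2)^j\,\underline\epsilon_0=\underline\epsilon_0-E\underline x .$$

Since $E$ is banded, only the first $j(s+1)$ entries of $\underline x$ can be nonzero. Applying $V$ and dividing by the constant $p_0$ gives a polynomial $f$ of degree at most $j(s+1)$ with

$$f(\zeta)=1,\qquad\|f\|_{L^2(\mu)}\le\sqrt K\,(1-a_1^2/a_2^2)^j .$$

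Fix $j$, independently of $\mu$, so that the right side is less than $1$.

Suppose that $\zeta$ lies in a bounded component of the complement of $\Omega$. Harmonic measure at $\zeta$ then represents evaluation of polynomials at $\zeta$. By Carathéodory's theorem, some finitely supported probability measure $\mu$ on $\Omega$ does the same up to degree $j(s+1)$. For this measure $\|f\|_{L^2(\mu)}\ge|f(\zeta)|=1$, a contradiction.

Finally, a set with an interior point contains a circle, and compact subsets of a set in $\mathrm{VM}(s)$ belong to $\mathrm{VM}(s)$. □

## 5. Examples.

**5.1. Three and four terms.** We first consider the shortest recursions.

COROLLARY 5.1. *An analytic arc belongs to $\mathrm{VM}(1)$ if and only if it is a line segment.*

Proof: On a segment, $A$ is a shifted and scaled Hermitian matrix, and $B=I$ gives three terms. Conversely, Corollary 4.2 gives $\rho=1$. Then $|\iota'|=1$, so $\iota(u)=a/u$ with $|a|=1$. The Laurent series of $\Psi$ has no powers above the first, and $\Psi(u)=\Psi(a/u)$. Hence $\Psi$ is an affine function of $u+a/u$, and $\Gamma$ is a segment. □

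COROLLARY 5.2. *Let $\Gamma$ be an analytic arc of length $\ell$ whose curvature is at most $\kappa$ in modulus. If $\kappa\ell\le1/3$, then $\Gamma\in\mathrm{VM}(2)$.*

Proof: Place an interior point $z=\Psi(e^{i\theta})$ of $\Gamma$ at the origin, with horizontal tangent. A point $y\in\Gamma$ at arc length distance $t$ from $z$ satisfies

$$|\mathrm{Im}\,y|\le\kappa t^2/2,\qquad|\mathrm{Re}\,y|\ge t(1-\kappa^2t^2/6)\ge53t/54 .$$

Hence $2|\mathrm{Im}\,y|/|y|^2\le0.35/\ell$. This gives $|b(\theta,y)|\le0.35\,|\Psi'(e^{i\theta})|/\ell$. It also shows that both open discs of radius $r=e\ell/4$ tangent to $\Gamma$ at $z$ miss $\Gamma$.

Since $\mathrm{cap}\,\Gamma\le\ell/4$ [Ra95, Section 5.3], at the center of either disc we have $g\ge\log(r/\mathrm{cap}\,\Gamma)\ge1$. By Harnack's inequality, the normal derivative of $g$ at $z$ is at least $1/(2r)$ on both sides. Thus $|\Psi'|\le e\ell/2$, and $\beta\le0.35\,e/2<1/2$. Apply Theorem 3.9. □

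With a fixed metric, by contrast, a four-term recursion allows at most four distinct eigenvalues unless they are collinear.

**5.2. Circular arcs.** For these arcs the two thresholds agree.

COROLLARY 5.3. *Let $\Gamma$ be a circular arc subtending an angle $\vartheta\in(0,2\pi)$. Then*

$$\rho(\Gamma)=\frac{1+\sin(\vartheta/4)}{1-\sin(\vartheta/4)} .$$

*The arc belongs to $\mathrm{VM}(s)$ if $s>\rho(\Gamma)$, and does not if $s<\rho(\Gamma)$.*

Proof: We may take $\Gamma=\{e^{it}:|t|\le\vartheta/2\}$. With $a=\sin(\vartheta/4)$,

$$\Psi(u)=u\,\frac{au+1}{u+a},\qquad\iota(u)=-\frac{au+1}{u+a},\qquad|\iota'(u)|=\frac{1-a^2}{|u+a|^2}.$$

This gives $\rho$. Since $S(z)=1/z$, we have $k(z,y)=\log(-zy)$, so $b$ does not depend on $y$. By Lemma 2.1, $\beta=1-1/\rho$. Apply Theorem 3.9 and Corollary 4.2. □

A recursion of a given length thus exists below the following angles and fails above them.

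| Number of terms | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Critical angle | 77.9° | 120° | 147.5° | 167.2° | 182.3° |

For a semicircle $\rho=3+2\sqrt2$, so eight terms suffice and seven do not.

## 6. Conclusion.

For a fixed metric, the length of a CG recursion is set by the degree of the adjoint as a polynomial in $A$. We have shown that, for a normal operator and a spectral measure in the Szegő class of an analytic arc, a bounded variable metric replaces this degree by the harmonic measure ratio $\rho$. For analytic arcs with $\beta<1$, a single length and a single bound on $\mathcal C(B(\underline x_0))$ serve all normal matrices with spectrum on the arc and all initial guesses. This supplies classes of the kind requested in [BaMa94], with bounds independent of the order.

Three questions remain open. We have not decided the boundary case $s=\rho\ge2$. We do not know whether an analytic arc with $\beta\ge1$ belongs to $\mathrm{VM}(s)$ for some $s$. Finally, our left subspaces involve the spectral measure and shifted inverses of $A^*$. It would be valuable to know whether comparable recursion coefficients can be computed at a bounded cost per step.
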